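# On the Size of Second-Order Cone Norms for Exact Completion of Random Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a second-order cone formulation of a norm must be if minimizing that norm is to complete a random low-rank matrix exactly. The matrix is the product of two $n\times r$ Gaussian factors, each entry is revealed independently with probability $\Delta/n\le 1/2$, and the norm is fixed before the data are drawn. When $\Delta\ge n^{\delta}$ for a fixed $\delta>0$ and $\Delta\ge Cr\log^4 n$, the logarithm of the smallest size is
$$\min_{t=1,2,\dots}\ \max\{r^t,\ n(r/\Delta)^{2t}\},$$
up to factors polylogarithmic in $n$. The lower bound permits semidefinite blocks of nearly this order and arbitrarily many linear inequalities. The upper bound is explicit, and it has polynomial size when the rank is fixed.

*Keywords:* Matrix completion, Second-order cone optimization, Nuclear norm, Extended formulations.

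## 1. Introduction

This paper concerns convex methods for completing a rank-$r$ matrix $X_0\in\mathbb R^{n\times n}$, of the form
$$\min_{X\in\mathbb R^{n\times n}}\ f(X)\quad\text{s.t.}\quad X_{ij}=(X_0)_{ij},\ \ \forall (i,j)\in\Omega, \tag{1}$$
where $f$ is a norm. If $f$ is the nuclear norm, Problem (1) recovers an incoherent $X_0$ from $nr\,\mathrm{polylog}(n)$ random entries [5, 11], and recent work has reached the optimal order [12, 24]. The cost is a semidefinite constraint of order $2n$ [18], which interior point methods handle only for modest $n$.

Bertsimas and Cory-Wright [2] proposed to avoid this constraint by combining a second-order cone (SOC) approximation with linear cuts. They completed products of Gaussian factors from half of their entries at sizes beyond the reach of a semidefinite solver. Their work raises the question of whether matrix completion needs a large semidefinite constraint at all. This is an instance of the tradeoff between data and computation studied by Chandrasekaran and Jordan [6].

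Known lower bounds do not answer the question. Fawzi [8] showed that the $3\times 3$ positive semidefinite cone has no SOC formulation, so the nuclear norm has none for $n\ge3$. Fawzi [9] and Song and Parrilo [21] bounded the size of approximations to the semidefinite cone, and exponential bounds are now available for constraint satisfaction problems [13, 17]. In each of these results the set or objective to be approximated is prescribed. A norm that succeeds in (1) need not approximate the nuclear norm.

The closest quantitative results concern the maximum cut of a random graph. O'Donnell and Schramm [16] showed that local linear inequalities can imitate a spectral bound, at a cost that falls as the degree grows. Charikar, Makarychev and Makarychev [7] gave corresponding lower bounds for the Sherali–Adams hierarchy. We find a tradeoff of this kind in Problem (1), determine its exponent exactly, and prove the lower bound for arbitrary formulations.

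### 1.1. Our Contributions

Throughout, $X_0=UV^\top$, where $U,V\in\mathbb R^{n\times r}$ have independent standard normal entries. Each pair belongs to $\Omega$ independently with probability $p=\Delta/n\le 1/2$. The norm $f$ may depend on $n,r,p$, but not on $U,V,\Omega$.

We say that $f$ has a *$(k,N)$-formulation*, where $k,N\ge1$, if its epigraph is a projection of a set defined by at most $N$ linear matrix inequalities of order at most $k$ and by finitely many linear equations and inequalities. The linear constraints and the auxiliary variables are not counted. An SOC constraint of dimension $q$ can be written with at most $q$ blocks of order two, so SOC formulations are the case $k=2$. Put
$$D=\min_{t=1,2,\dots}\ \max\{r^t,\ n(r/\Delta)^{2t}\}.$$

**Theorem 1.** *For each $\delta>0$ there is a constant $C$ such that the following hold as $n\to\infty$, uniformly over $1\le r\le\Delta$ and $n^\delta\le\Delta\le n/2$.*

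*(a) If a norm has a $(k,N)$-formulation with $k+\log N\le D/\log^C n$, then $X_0$ is an optimal solution of (1) with probability at most $p+o(1)$.*

*(b) If $\Delta\ge Cr\log^4n$, there is an explicit norm with a $(2,N)$-formulation and $\log N\le D\log^Cn$ for which $X_0$ is the unique optimal solution of (1) with probability $1-o(1)$.*

Thus, for $r=n^\alpha$ and $\Delta=n^\beta$ with $0<\alpha<\beta<1$, the smallest successful SOC formulation has size $\exp(n^{\kappa+o(1)})$, where
$$\kappa=\min_{t\ge1}\max\{t\alpha,\ 1-2t(\beta-\alpha)\}.$$
Table 1 lists three special cases. Its upper bounds use Theorem 2, which is a sharper form of part (b).

*Table 1: Size needed for exact completion with probability $1-o(1)$.*

| Regime | Conclusion |
|---|---|
| $r$ fixed, $\Delta\ge n^\delta$ | An SOC formulation of polynomial size suffices. |
| $\Delta\ge\sqrt{nr}\log^4n$ | SOC size $n^{O(r)}$ suffices, and $k+\log N\ge r/\mathrm{polylog}(n)$ is necessary. |
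| $r\ge n^\delta$, $r\le\Delta\le r\,\mathrm{polylog}(n)$ | $k+\log N\ge n/\mathrm{polylog}(n)$ is necessary. |

The first row shows that large semidefinite constraints can be dispensed with at fixed rank. The last row shows that, at polynomial rank, every norm that nearly matches the sample size of the nuclear norm needs either a block of nearly linear order or nearly exponentially many blocks.

The lower bound concerns exact recovery by a fixed norm. It does not cover approximate recovery, or cuts that are generated from the data as in [2].

### 1.2. Structure

- Section 2 constructs the SOC norm and proves Theorem 1(b).
- Section 3 derives Theorem 1(a) from a positivity theorem for sums over paths in a random graph.
- Section 4 proves the positivity theorem.

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$ and $\nu=2n$. The space of symmetric matrices of order $\nu$ is $S^\nu$, the unit vectors are $e_i$, and $\mathbf e$ is the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry. We use $|X|$ and $\circ$ for the entrywise absolute value and product, and we set
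$$\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
The letters $C$ and $C_t$ denote constants that may change between occurrences, and $n$ is assumed large.

## 2. A Second-Order Cone Norm

We first describe a polyhedral cone that contains many positive definite matrices. We then build a norm whose optimality conditions only require multipliers from this cone.

### 2.1. A Polyhedral Cone of Sparse Squares

Call $\pm e_i/\omega$ an *atom* if $i,\omega\in[\nu]$. For $m\ge2$, let $\mathcal V_m$ be the set of sums of at most $m$ atoms, and let $\mathcal C_m$ be the convex cone generated by $\{aa^\top:a\in\mathcal V_m\}$. Then $|\mathcal V_m|\le(2\nu^2+1)^m$, and $\mathcal C_m$ contains all nonnegative diagonal matrices. The next proof uses Maurey's sampling argument.

**Proposition 1.** *If $L$ has $\nu$ rows and $\Lambda=\big\||L|\big\|^2$, then $LL^\top+(8\Lambda/m)I\in\mathcal C_m$.*

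*Proof.* Assume $L\ne0$, and put $G=|L||L|^\top$ and $x=\sum_{j\ge0}(G/2\Lambda)^j\mathbf e$. Then $1\le x_i\le2\sqrt\nu$ and $Gx\le2\Lambda x$. Hence $\omega_i=\lceil x_i\rceil$ lies in $[\nu]$, and $G\omega\le4\Lambda\omega$.

For a nonzero column $b$ of $L$, put $\sigma=\sum_i|b_i|\omega_i$. Draw the atom $\mathrm{sign}(b_i)e_i/\omega_i$ with probability $|b_i|\omega_i/\sigma$, and let $a$ be the sum of $m$ independent draws. Then
$$\frac{\sigma^2}{m(m-1)}\,\mathbb E\,aa^\top=bb^\top+\frac{\sigma}{m-1}\,\mathrm{Diag}(|b_i|/\omega_i)\in\mathcal C_m .$$
Summing over the columns gives $LL^\top$ plus a diagonal matrix with entries $(G\omega)_i/((m-1)\omega_i)\le8\Lambda/m$. ∎

The polynomial used next plays the role of the spider construction of [16].

**Proposition 2.** *Let $t\ge1$. Suppose that $W\in S^\nu$ has $\|W\|\le\epsilon\le1/4$ and $\big\||W|\big\|\le\lambda$, where $\lambda\ge1$. If $m\ge C_t\max\{\lambda^{2t},\nu\epsilon^{4t}\}$, then $I\pm W\in\mathcal C_m$.*

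*Proof.* Let $c=4^{2t-1}$. The polynomial $\frac14+x+cx^{2t}$ is nonnegative on $\mathbb R$, so it equals $p_1^2+p_2^2$ with $\deg p_i\le t$. Since $|W^j|\le|W|^j$ entrywise, the matrix $L_1=[\,p_1(W)\ \ p_2(W)\,]$ satisfies $\big\||L_1|\big\|\le C_t\lambda^t$.

Let $L_2=(\frac14I-cW^{2t})^{1/2}$. Then
$$\big\||L_2|\big\|\le\tfrac12+\|L_2-\tfrac12I\|_F\le\tfrac12+2c\sqrt\nu\,\epsilon^{2t}.$$
By Proposition 1, both matrices $L_iL_i^\top+\frac14I$ belong to $\mathcal C_m$. Their sum is $I+W$. The same argument applies to $-W$. ∎

### 2.2. The Norm

Let $\mathcal B$ be the set of $X\in\mathbb R^{n\times n}$ for which there are $Z,S\in S^\nu$ with
$$\begin{aligned}
&\|(\tilde X\pm S)a\|^2\le a^\top Za,\qquad \|Sa\|^2\le a^\top Sa,\qquad\forall a\in\mathcal V_m,\\
&\tfrac12\|Z+S\|_F^2-7\,\mathrm{tr}(S)\le266r-5\nu .
\end{aligned}\tag{2}$$
The last constraint is designed to make the others tight, in the spirit of the convex simulation of arithmetic in [22]. At the points of interest, $S$ will be the projector onto $\ker\tilde X$.

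The set $\mathcal B$ is convex and symmetric. It is compact: the constraints with $a=e_i$ bound $S$, the last constraint then bounds $Z$, and this bounds $X$. It contains a neighborhood of $0$, as the choice $S=I$, $Z=(1+\|X\|)^2I$ shows. Hence $\mathcal B$ is the unit ball of a norm $f_m$. Homogenizing (2) gives a $(2,N)$-formulation of $f_m$ with $N\le3\nu|\mathcal V_m|+\nu^2\le n^{Cm}$.

For a rank-$r$ matrix $X_1$, let $T^\perp=\{W:X_1^\top W=0,\ WX_1^\top=0\}$, and let $T$ be its orthogonal complement.

**Proposition 3.** *Let $m\ge400r$. Suppose that $X_1$ has rank $r$ and that its nonzero singular values satisfy $\sigma_i\in[3,5]$ and $\sum_i\sigma_i^4=256r$. Then $X_1\in\mathcal B$. Moreover, if $W\in T^\perp$ and $I\pm\tilde W\in\mathcal C_m$, then*
$$\langle X_1X_1^\top X_1+W,\ X-X_1\rangle\le0,\qquad\forall X\in\mathcal B .$$

*Proof.* Let $S_1$ be the orthogonal projector onto $\ker\tilde X_1$, and let $Z_1=\tilde X_1^2+S_1$. Every constraint of (2) holds with equality at $(X_1,Z_1,S_1)$. Define
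$$R=\tilde X_1^2+2S_1,\qquad \Lambda_\pm=\tfrac12(R\pm\tilde W),\qquad\Gamma=\tilde X_1^2+8S_1-7I .$$
Both $R-I$ and $\Gamma$ have the form $I+LL^\top$ with $\|L\|_F^2\le50r$, so they lie in $\mathcal C_m$ by Proposition 1. Therefore $\Lambda_\pm\in\mathcal C_m$ as well. It follows that
$$\mathcal L=\tfrac12\|Z+S\|_F^2-7\,\mathrm{tr}(S)+\sum_\pm\langle\Lambda_\pm,(\tilde X\pm S)^2-Z\rangle+\langle\Gamma,S^2-S\rangle$$
is a convex function of $(X,Z,S)$. It is at most $266r-5\nu$ on the solutions of (2), with equality at $(X_1,Z_1,S_1)$.

We have $\tilde W\tilde X_1=0$, $\tilde WS_1=\tilde W$, $RS_1=2S_1$ and $\Gamma S_1=S_1$. So, at that point,
$$\nabla_Z\mathcal L=Z_1+S_1-R=0,\qquad\nabla_S\mathcal L=R-7I+4S_1+2S_1-\Gamma=0,$$
and $\nabla_X\mathcal L=4(X_1X_1^\top X_1+W)$. The gradient inequality for $\mathcal L$ gives the claim. ∎

### 2.3. A Recovery Guarantee

**Theorem 2.** *Fix an integer $t\ge1$. Suppose that $\Delta\ge Cr\log^4n$ and*
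$$m\ge C_t\max\{r^t,\ n(r\log^4n/\Delta)^{2t}\}.$$
*Then, with probability $1-o(1)$, $X_0$ is the unique optimal solution of (1) for $f=f_m$.*

We use three standard estimates [4, Theorem 2.6, Lemmas 3.1 and 3.2]. Let $X_1=O_1\Sigma O_2^\top$ be a compact singular value decomposition. Suppose that the rows of $O_1,O_2$ have squared norm at most $\mu r/n$ and that $\|O_1O_2^\top\|_\infty\le\sqrt{\mu r}/n$. Let $\mathcal R$ keep each entry independently with probability $q\ge C\mu r\log n/n$ and divide it by $q$. For fixed $G\in T$ and fixed $G'$, with probability $1-O(n^{-10})$,
$$\|P_T-P_T\mathcal RP_T\|\le\tfrac12,\quad\|G-P_T\mathcal RG\|_\infty\le\tfrac12\|G\|_\infty,\quad\|\mathcal RG'-G'\|\le C\sqrt{\tfrac{n\log n}q}\,\|G'\|_\infty.\tag{3}$$
Here $P_T$ is the orthogonal projection onto $T$.

*Proof of Theorem 2.* With probability $1-o(1)$, the singular values of $U$ and $V$ are $(1+o(1))\sqrt n$ and their rows have squared norm $O(r\log n)$. A positive multiple $X_1$ of $X_0$ then satisfies the hypotheses of Proposition 3, and it suffices to recover $X_1$.

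Put $Y_0=X_1X_1^\top X_1$. The rows of $O_1$, $O_2$, $O_1O_2^\top$ and $Y_0$ have squared norm $O(r\log n/n)$. By rotational invariance, each row of the last two matrices has a uniformly distributed direction. Their entries are therefore $O(\sqrt r\log n/n)$ with probability $1-o(1)$, and we may take $\mu=C\log^2n$.

We apply the golfing scheme of Gross [11]. Write $\Omega$ as the union of $J=\lceil4\log_2n\rceil$ independent samples of rate $q\ge p/J$, with operators $\mathcal R_1,\dots,\mathcal R_J$. Set $G_0=Y_0$ and $G_j=G_{j-1}-P_T\mathcal R_jG_{j-1}$. By (3), both $\|G_j\|_F$ and $\|G_j\|_\infty$ are at least halved at each step. Define
$$Y=\sum_{j=1}^J\mathcal R_jG_{j-1}+\mathcal R_1(P_T\mathcal R_1P_T)^{-1}G_J,\qquad W=Y-Y_0,$$
with the inverse taken on $T$. The last term of $Y$ has Frobenius norm at most $1/n$. The matrix $Y$ is supported on $\Omega$, and $P_TY=Y_0$, so $W=P_{T^\perp}Y$.

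Apply the third estimate in (3) to $G_{j-1}$ and to $|G_{j-1}|$. This gives
$$\|W\|\le\epsilon:=C\log^2n\,\sqrt{r/\Delta}\le\tfrac18,\qquad\big\||W|\big\|\le\|Y_0\|_F+\sum_j\|G_{j-1}\|_F+1\le C\sqrt r .$$
By Proposition 2, applied with twice these bounds, $I\pm\tilde W'\in\mathcal C_m$ for all $W'$ close enough to $W$.

Now let $E\ne0$ vanish on $\Omega$. The first estimate in (3) implies that $E'=P_{T^\perp}E\ne0$. For small $\tau>0$, Proposition 3 applies to $W'=W+\tau E'$, while
$$\langle Y_0+W',E\rangle=\langle Y,E\rangle+\tau\|E'\|_F^2>0 .$$
Hence $X_1+E\notin\mathcal B$, so $f_m(X_1+E)>1\ge f_m(X_1)$. ∎

If $r\le\Delta$ and $\Delta\ge n^\delta$, then $r^t\ge n(r/\Delta)^{2t}$ for all $t\ge1/\delta$. The minimum defining $D$ is therefore attained at some $t\le\lceil1/\delta\rceil$, and Theorem 1(b) follows. The upper bounds in the first two rows of Table 1 follow by taking $t>1/(2\delta)$ and $t=1$, respectively.

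## 3. A Lower Bound for Every Formulation

We show that a small formulation confines all dual certificates to a cone generated by a few low-dimensional subspaces. We then separate that cone from every certificate supported on $\Omega$.

### 3.1. Subgradients at a Generic Low-Rank Matrix

The following proof combines the factorization theorem for conic lifts [10] with Scheiderer's use of matrix square roots and local expansions [19, 20].

**Proposition 4.** *Let $f$ be a norm with a $(k,N)$-formulation. For almost every $(U,V)$ there are a matrix $H\in S^\nu$ and at most $rkN$ subspaces $E_j\subseteq\mathbb R^\nu$, each of dimension at most $k$, such that*
$$H-r\tilde Y\in\mathrm{cone}\Big\{vv^\top:v\in\bigcup_jE_j\Big\},\qquad\forall Y\in\partial f(UV^\top).\tag{4}$$
*Moreover, $\mathrm{tr}(H)\ge0$ and $\mathbb E\,\mathrm{tr}(H)\le2\,\mathbb Ef(UV^\top)$.*

*Proof.* Treat each linear inequality as a block of order one. Restrict the formulation to the affine hull of its feasible set, and remove from each block the kernel common to all feasible points. The formulation is then strictly feasible.

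Stack $U$ and $V$ into $z\in\mathbb R^{\nu\times r}$, and put $F(z)=f(UV^\top)$. Choose a feasible point above $(UV^\top,F(z))$ semialgebraically in $z$. Let $R_i(z)$ be the positive semidefinite square root of the $i$th block at this point. The functions $F$ and $R_i$ are semialgebraic, so they are twice continuously differentiable outside a closed null set [3]. Fix $z_0$ outside that set, and define $H$ by
$$x^\top Hx=\sum_{c=1}^r\frac{d^2}{d\tau^2}F(z_0+\tau xe_c^\top)\Big|_{\tau=0}.$$

Let $Y$ be a subgradient of $f$ at the corresponding matrix. Since $f$ is a norm, $\langle Y,X\rangle\le f(X)$ for all $X$, with equality at that matrix. Conic strong duality gives matrices $Q_i\succeq0$ with
$$F(z)-\langle Y,UV^\top\rangle=\sum_i\langle Q_i,R_i(z)^2\rangle=\sum_i\sum_b\|R_i(z)b\|^2,\qquad\forall z,$$
where $Q_i=\sum_bbb^\top$. The left side vanishes at $z_0$, so $R_i(z_0)b=0$ for every term. Differentiating twice along $xe_c^\top$ and summing over $c$ gives
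$$x^\top(H-r\tilde Y)x=2\sum_{c,i,l}\sum_b\big(e_l^\top R_i'(z_0)[xe_c^\top]\,b\big)^2 .$$
For fixed $(c,i,l)$, the linear form in $x$ on the right depends linearly on $b$. It therefore lies in a subspace of dimension at most $k$ that does not depend on $Y$. Blocks of order one contribute nothing: if $b\neq 0$, the nonnegative function $R_i$ vanishes at $z_0$, and so does its derivative. This proves (4).

The trace of $H$ is the Laplacian of $F$. Since $F$ is convex in each coordinate, its second differences along coordinates are nonnegative. Move these differences onto the Gaussian density and apply Fatou's lemma to obtain
$$\mathbb E\,\mathrm{tr}(H)\le\mathbb E\big[F(z)(\|z\|_F^2-\nu r)\big]=\frac d{ds}\mathbb EF(sz)\Big|_{s=1}=2\,\mathbb EF(z).\qquad∎$$

### 3.2. A Separating Matrix

For $A\in S^\nu$ and $j\ge1$, define $B_j\in S^\nu$ by
$$B_j(i,i')=\sum A_{i_0i_1}A_{i_1i_2}\cdots A_{i_{j-1}i_j},$$
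where the sum is over sequences of distinct indices with $i_0=i$ and $i_j=i'$. We call such sequences *paths*.

**Theorem 3.** *Fix an integer $t\ge0$ and let $\ell=\max\{1,2t\}$. There are positive constants $c_2,c_4,\dots,c_{2t}$ and $C$, depending only on $t$, with the following property. Let $A\in S^\nu$ have zero diagonal and entries $A_{ij}=(\xi_{ij}-p)w_{ij}$ for $i<j$, where the $\xi_{ij}$ are independent Bernoulli$(p)$ variables and the $w_{ij}\in[-\rho,\rho]$ are fixed. Let $\mathcal N$ be a fixed set of at most $e^d$ unit vectors, where $d\ge1$. Suppose that*
$$\gamma:=\rho\sqrt{p\nu}\ge1,\qquad\eta:=\rho+\rho^{t+1}\sqrt d+\gamma^\ell\sqrt{d/\nu}\le\log^{-C}\nu .$$
*Then, with probability $1-o(1)$ uniformly in these data, the matrix*
$$M=2I+A+\sum_{a=1}^tc_{2a}B_{2a}$$
*satisfies $v^\top Mv\ge1/2$ for all $v\in\mathcal N$.*

*Proof of Theorem 1(a).* Let $t\ge0$ be the least integer with $r^{t+1}\ge n(r/\Delta)^{2t+2}$. Then $t\le1/\delta$ and
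$$D\le\min\{r^{t+1},\ n(r/\Delta)^{2t}\}.\tag{5}$$

Any norm of a centered Gaussian vector is less than $\epsilon$ times its mean with probability at most $C\epsilon$ [14]. Apply this first in $U$ and then in $V$ to get $f(X_0)\ge\mathbb Ef(X_0)/\log n$ with probability $1-o(1)$. Together with Proposition 4, Markov's inequality and Bernstein's inequality, this shows that
$$\mathrm{tr}(H)\le2f(X_0)\log^2n,\qquad\|X_0\|_\infty\le\sqrt r\log^2n\tag{6}$$
with probability $1-o(1)$. Fix such a pair $(U,V)$, and let $\varpi$ be the probability over $\Omega$ that $X_0$ is optimal. We assume that $\varpi\ge p+1/\log n$ and show that $\varpi=o(1)$, which proves the theorem.

Let $A=\tilde G$, where
$$G_{ij}=(\mathbf 1_{(i,j)\in\Omega}-p)\,(X_0)_{ij}\,\frac{\log^3n}r .$$
We may take $\rho=\log^5n/\sqrt r$, and then $\gamma\ge1$. Let $\mathcal N$ be a union of $\nu^{-\ell-1}$-nets of the unit spheres of the subspaces $E_j$. It does not depend on $\Omega$, and we may take $d=O((k+\log N)\log n)$.

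If the constant in Theorem 1 is large enough, (5) makes $\eta$ as small as Theorem 3 requires. For the term $\rho$, use $1\le k\le r^{t+1}/\log^Cn$. When $t=0$, use also $\gamma\sqrt{d/\nu}\le\rho\sqrt d$. Since $\|M\|=O(\nu^\ell)$, it follows that with probability $1-o(1)$ the quadratic form of $M$ is nonnegative on every $E_j$.

If $X_0$ is optimal, some $Y\in\partial f(X_0)$ is supported on $\Omega$. The matrix $A$ is bipartite, so the matrices $B_{2a}$ are block diagonal and orthogonal to $\tilde Y$. Pairing (4) with $M$ therefore gives
$$\langle H,M\rangle\ge r\langle\tilde Y,A\rangle=2(1-p)\langle Y,X_0\rangle\log^3n\ge f(X_0)\log^3n .\tag{7}$$

It remains to show that (7) is unlikely. Whenever $X_0$ is optimal, $H-r\tilde Y$ is positive semidefinite, so its Frobenius norm is at most $\mathrm{tr}(H)$. It agrees with $H$ except in the positions corresponding to $\Omega$. For any given position, the probability that $X_0$ is optimal and the position is unobserved is at least $\varpi-p$. Hence $\|H\|_F^2\le\mathrm{tr}(H)^2\log n$.

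Distinct undirected paths give orthogonal monomials of mean zero. So, for $1\le j\le\ell$,
$$\mathbb E\langle H,B_j\rangle=0,\qquad\mathbb E\langle H,B_j\rangle^2\le2\|H\|_F^2\,\nu^{j-1}(p\rho^2)^j\le2\eta^2\|H\|_F^2 .$$
Thus $\langle H,M\rangle$ has mean $2\,\mathrm{tr}(H)$ and standard deviation $O(\mathrm{tr}(H))$. By (6) and Chebyshev's inequality, (7) has probability $o(1)$. ∎

**Remark 1.** Theorem 1(a) extends to a finite coercive convex function $f$ if every real multiple of $X_0$ is required to be optimal for its own observations on $\Omega$. Indeed, let $g$ be the gauge of $\{f\le f(0)+1\}$. Then $g(X)+g(-X)$ is a norm with a $(k,2N)$-formulation, and $X_0$ minimizes it in (1).

## 4. Positivity of the Path Polynomial

We now prove Theorem 3. Given $v$, we gradually remove the vertices at which many paths from $v$ accumulate, and we split each path at a removed vertex. Up to small errors, this writes $v^\top B_jv$ as $\sum_{a+b=j}\langle z_a,z_b\rangle$, where the vectors $z_a$ with $a>t$ are small. A positive definite Hankel matrix then supplies the coefficients of $M$.

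In this section, implied constants depend only on $t$, and $x\lesssim y$ means $x\le y\log^{O(1)}\nu$. An event is *negligible* if its probability is $\nu^{-\omega(1)}$. All random quantities below are at most $\nu^{O(1)}$ in absolute value, so negligible events do not affect our bounds on expectations.

### 4.1. Colored Paths

We use color coding [1] to enforce distinctness along paths. Let $K=\ell+1$. Give each vertex $i$ an independent uniform color $\chi_i\in\{0,\dots,\ell\}$ and an independent uniform sign $\varepsilon_i$, and put $\zeta_a(i)=K\mathbf 1_{\chi_i=a}$. From now on, $\mathbb E$ and $\|\cdot\|_{L^2}$ refer to the colors and signs only.

For a unit vector $v$, weights $\pi\in[0,1]^\nu$ and $0\le a\le\ell$, define
$$g_a(h)=\sum_{\text{paths }i_0,\dots,i_a=h}v_{i_0}\prod_{l<a}\zeta_l(i_l)\,\pi_{i_l}A_{i_li_{l+1}},\qquad\bar g_a(h)=\mathbb Eg_a(h).$$
Thus $g_0=v$, and $g_a(h)$ does not depend on $\chi_h$. For $b<a$, let $g_{a,b}(h)$ be the same sum with the extra factor $\varepsilon_{i_b}$.

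These are functions of degree at most $\ell$ in the independent variables $(\chi_i,\varepsilon_i)$. By hypercontractivity [15, Chapter 10], every such function $g$ satisfies
$$\|g\|_{L^2}=O(\mathbb E|g|),\qquad|g|\lesssim\|g\|_{L^2}\ \text{ outside a negligible event}.\tag{8}$$
We also have, up to constant factors,
$$\|g_a(h)-\bar g_a(h)\|_{L^2}^2\asymp\sum_{b<a}\|g_{a,b}(h)\|_{L^2}^2 .\tag{9}$$
To see this, write $g_a(h)=G_i+\sum_{b<a}\zeta_b(i)G_{i,b}$, with coefficients independent of $\chi_i$. Because color $a$ is unused, the variance over $\chi_i$ alone is comparable to $\sum_bG_{i,b}^2$. By the Efron–Stein decomposition, the expectations of these variances sum over $i$ to between $1$ and $\ell$ times the total variance. Finally, $\|g_{a,b}(h)\|_{L^2}^2=K\sum_i\mathbb EG_{i,b}^2$.

Let $P_a$ project onto the coordinates of color $a$, and put $A_a=P_aAP_{a-1}$. For a fixed coloring, the blocks $A_1,\dots,A_\ell$ are independent. Put $x_a=\pi\circ\zeta_a\circ g_a$. Then
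$$\zeta_a\circ g_a=KA_ax_{a-1},\qquad a\ge1.\tag{10}$$

### 4.2. Uniform Concentration

Fix a coloring. Call a vector *$(q,a)$-simple* if it can be built from initial vectors in $O(1)$ steps, defined as follows.

- An initial vector has $O(q)$ nonzero entries, each at most $\nu^{O(1)}$ in absolute value. If $q\ge d$, the members of $\mathcal N$ are also initial vectors.
- A step adds two vectors, or multiplies a vector by $K$, by some $P_b$, by $A_b$ or $A_b^\top$ with $b\ne a$, or by a diagonal matrix with entries in $[0,1]$ that differs from $I$ in $O(q)$ places.

The implied constants are fixed, and large enough for the vectors constructed below.

**Proposition 5.** *With probability $1-o(1)$, the matrix $A$ has the following properties. First, $\|A\|\lesssim\gamma$, and its rows have $\ell_1$ norm $\lesssim\rho p\nu$. Second, outside a negligible set of colorings, for all $q\in[\nu]$, $a\in[\ell]$, $\lambda>0$ and all $(q,a)$-simple $u,x$,*
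$$|u^\top A_ax|\lesssim\rho q\|u\|_\infty\|x\|_\infty+\gamma\sqrt{q/\nu}\,\|u\|\|x\|+\nu^{-2},\tag{11}$$
$$\sum_i\min\{(A_a^\top u)_i^2x_i^2,\ \lambda\}\lesssim q\lambda+\gamma^2\|u\|^2\|x\|^2/\nu+\nu^{-2}.\tag{12}$$

*Proof.* The first statement follows from the matrix Bernstein inequality [23] and the Chernoff bound, since $\rho\le1\le\gamma$.

For the second, round the entries of the sparse initial vectors and of the diagonal matrices to multiples of a sufficiently small fixed power of $\nu$. Restrict $\lambda$ to powers of two between $\nu^{-3}$ and $\nu^{O(1)}$. The resulting errors are absorbed by constant factors and the terms $\nu^{-2}$, and $\exp(O(q\log\nu))$ cases remain.

In each case, condition on all blocks except $A_a$. This determines $u$ and $x$. The expression $u^\top A_ax$ is a sum of independent centered terms bounded by $\rho\|u\|_\infty\|x\|_\infty$, with total variance at most $\gamma^2\|u\|^2\|x\|^2/\nu$. The left side of (12) is a sum of independent terms in $[0,\lambda]$, and its mean is at most the same quantity. Bernstein's inequality gives both bounds with failure probability $O(\exp(-q\log^2\nu))$.

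After a union bound, failure is negligible for each coloring. Fubini's theorem and Markov's inequality complete the proof. ∎

From now on, fix such an $A$ and any $v\in\mathcal N$. Since (11) and (12) are uniform, the initial vectors and diagonal matrices used in them may depend on $A$.

### 4.3. Removing Heavy Vertices

Let $q_s=16^s$, and let $s_*$ be the least $s\ge0$ with $q_s\ge d$. Then $q_{s_*}\le16d\le\nu$. We construct weights $\pi^0,\dots,\pi^{s_*}$, starting from $\pi^{-1}=\mathbf e$.

Given $\pi^{s-1}$ and a candidate $\pi$, compute $g_a$ with the weights $\pi$. Let $\theta_a(\pi)$ be the larger of $1/\nu$ and the $q_s$-th largest of the numbers $(\pi^{s-1}_h)^{1/2}\|g_a(h)\|_{L^2}$. The map
$$\pi\longmapsto\Big(\min\Big\{\pi_h^{s-1},\ \min_{0\le a\le\ell}\frac{\theta_a(\pi)^2}{\|g_a(h)\|_{L^2}^2}\Big\}\Big)_{h\in[\nu]},$$
with division by zero read as $+\infty$, is continuous from $[0,1]^\nu$ to itself. Let $\pi^s$ be a fixed point, which exists by Brouwer's theorem, and put $\theta_{a,s}=\theta_a(\pi^s)$.

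These weights do not depend on the coloring. A superscript $s$ will indicate that the weights $\pi^s$ are used. The construction gives three properties.

- **(P1)** $\pi^s\le\pi^{s-1}$, and they differ in at most $K(q_s-1)$ coordinates. In particular, $\pi^0=\mathbf e$.
- **(P2)** $(\pi_h^s)^{1/2}\|g_a^s(h)\|_{L^2}\le\theta_{a,s}$ for every $h$.
- **(P3)** If $\theta_{a,s}>1/\nu$, at least $q_s$ vertices satisfy $(\pi_h^{s-1})^{1/2}\|g_a^s(h)\|_{L^2}\ge\theta_{a,s}$.

We measure all errors against
$$\mathcal E=\max\Big\{1,\ \max_{a,s}q_s\theta_{a,s}^2\Big\}.$$

Put $y_a^s=x_a^s-x_a^{s+1}$ for $s<s_*$, and $y_a^{s_*}=x_a^{s_*}$. Then $x_a^s=\sum_{s'\ge s}y_a^{s'}$, a sum of $O(\log\nu)$ terms. By (8), (10) and (P2), outside a negligible set of colorings,
$$\|y_a^s\|\lesssim\gamma^a,\qquad\|y_a^s\|_\infty\lesssim\theta_{a,s}+\theta_{a,s+1}\lesssim\sqrt{\mathcal E/q_s},\tag{13}$$
where $\theta_{a,s_*+1}=0$.

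Moreover, $y_a^s$ is $(q_s,a+1)$-simple. For $s=s_*$, this follows from (10), (P1) and $q_{s_*}\ge d$. For $s<s_*$, the vector $y_0^s$ has $O(q_s)$ nonzero entries, and
$$y_a^s=K\pi^{s+1}\circ A_ay_{a-1}^s+(\pi^s-\pi^{s+1})\circ\zeta_a\circ g_a^s,$$
where the last term is itself an initial vector. Thus the pieces with $s<s_*$ can be described without reference to $v$.

### 4.4. Three Estimates

**Proposition 6.** *Let $0\le a\le\ell$ and $0\le s\le s_*$. Put $\phi_a=\gamma^a\sqrt{d/\nu}\le\eta$, and let $\mathcal I$ be a set of $O(q_s)$ vertices. Then*
$$\theta_{a,s}\lesssim\rho^a\sqrt d/q_s+\phi_a/\sqrt{q_s},\tag{14}$$
$$\sum_{h\in\mathcal I}\|g_a^s(h)-g_a^{s+1}(h)\|_{L^2}\lesssim\eta\sqrt{q_s\mathcal E}\qquad(s<s_*),\tag{15}$$
$$\sum_{h\in\mathcal I}\|g_a^s(h)-\bar g_a^s(h)\|_{L^2}\lesssim\eta\sqrt{q_s\mathcal E}.\tag{16}$$

*Proof.* For $a=0$ we have $\theta_{0,s}\le q_s^{-1/2}\le4\sqrt d/q_s$, and the sums in (15) and (16) vanish. Let $a\ge1$ and $s'\ge s$. Applying (11) to a sign vector $u$ supported on $\mathcal I$, or else using the bound on the rows of $A$, gives
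$$\sum_{h\in\mathcal I}|(A_ay_{a-1}^{s'})_h|\lesssim\rho\|y_{a-1}^{s'}\|_\infty\min\{q_{s'},\,q_sp\nu\}+\phi_a\sqrt{q_s}.\tag{17}$$

*Proof of (14).* We use induction on $a$. The claim is clear if $\theta_{a,s}=1/\nu$. Otherwise, let $\mathcal I$ consist of $q_s$ vertices given by (P3). Since $\mathbb E|g_a(h)|=\mathbb E|\zeta_a(h)g_a(h)|$, (8) and (10) give
$$q_s\theta_{a,s}\lesssim\sum_{s'\ge s}\mathbb E\sum_{h\in\mathcal I}|(A_ay_{a-1}^{s'})_h| .$$
By (13) and the induction hypothesis,
$$\|y_{a-1}^{s'}\|_\infty\lesssim\rho^{a-1}\sqrt d/q_{s'}+\phi_{a-1}/\sqrt{q_{s'}}.$$
In (17), bound the minimum by $q_{s'}$ for the first of these terms and by $\sqrt{q_{s'}q_sp\nu}$ for the second. The result is $q_s\theta_{a,s}\lesssim\rho^a\sqrt d+\phi_a\sqrt{q_s}$.

*Proof of (15).* By (8) and (10), the left side is $\lesssim\mathbb E\sum_{h\in\mathcal I}|(A_ay_{a-1}^s)_h|$. Now use (17) with $s'=s$, together with (13).

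*Proof of (16).* Write $q=q_s$ and omit the superscript $s$. By (8) and (9), it suffices to show for each $b<a$ that
$$\mathbb E\max_u\ \langle u,\zeta_a\circ g_{a,b}\rangle\lesssim\eta\sqrt{q\mathcal E},$$
where $u$ ranges over the $2^{O(q)}$ sign vectors on $\mathcal I$.

Put $x_{b,b}=\varepsilon\circ x_b$ and $x_{c,b}=\pi\circ\zeta_c\circ g_{c,b}$ for $c>b$. As in (10), $\zeta_c\circ g_{c,b}=KA_cx_{c-1,b}$. By (8), (9) and (P2), $\|x_{c,b}\|_\infty\lesssim\sqrt{\mathcal E/q}$ outside a negligible event.

We propagate $u$ backward. Set $u_a=u$. For $c=a,\dots,b+1$, write
$$A_c^\top u_c=u'_{c-1}+u''_{c-1},\qquad u_{c-1}=K\pi\circ u''_{c-1},$$
where $u'_{c-1}$ retains the $q$ entries of largest absolute value. Each $u_c$ is $(q,c)$-simple, and $\|u_c\|\lesssim\gamma^{a-c}\sqrt q$.

Apply (11) to $u_c$ and the sign vector of $u'_{c-1}$. Starting from $\|u_a\|_\infty\le1$, downward induction gives
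$$\|u'_{c-1}\|_1\lesssim\rho q\|u_c\|_\infty+q\,\gamma^{a-c+1}\sqrt{q/\nu}\lesssim\eta q,\qquad\|u''_{c-1}\|_\infty\le\|u'_{c-1}\|_1/q\lesssim\eta .$$
Unwinding the recursion yields
$$K^{-1}\langle u,\zeta_a\circ g_{a,b}\rangle=\sum_{c=b}^{a-1}\langle u'_c,x_{c,b}\rangle+\langle\varepsilon,\ u''_b\circ x_b\rangle .$$
The s¬um over $c$ is $\lesssim\eta\sqrt{q\mathcal E}$ in absolute value, uniformly in $u$.

For fixed $u$ and a fixed coloring, the vector $u''_b\circ x_b$ does not depend on $\varepsilon$. The expectation over $\varepsilon$ of the maximum of the last term is therefore $O(\sqrt q\,\max_u\|u''_b\circ x_b\|)$.

To bound this norm, expand $x_b=\sum_{s'\ge s}y_b^{s'}$. The squared entries of $u''_b\circ y_b^{s'}$ are at most some $\lambda\lesssim\eta^2\mathcal E/q_{s'}$. Both $u_{b+1}$ and $y_b^{s'}$ are $(q_{s'},b+1)$-simple, so (12) gives
$$\|u''_b\circ y_b^{s'}\|^2\lesssim\eta^2\mathcal E+\gamma^{2a}q/\nu\lesssim\eta^2\mathcal E .$$
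Summing the norms over $s'$ proves (16). ∎

### 4.5. Proof of Theorem 3

For $0\le s<s_*$, put $\mu^s=\pi^s-\pi^{s+1}$. Define vectors indexed by the pairs $(s,h)$:
$$z_a(s,h)=(\mu_h^s)^{1/2}\,\bar g_a^s(h).$$
By (P1), (P2) and (14),
$$\|z_0\|\le1,\qquad\|z_a\|^2\lesssim\mathcal E,\qquad\|z_a\|\lesssim\eta\ \text{ if }a>t.\tag{18}$$

*Step 1: For $1\le j\le\ell$,*
$$\Big|v^\top B_jv-\sum_{a+b=j}\langle z_a,z_b\rangle\Big|\lesssim\eta\mathcal E.\tag{19}$$

Let $\Phi^s$ be the sum over paths that defines $v^\top B_jv$, with each path multiplied by $\prod_{l=0}^j\pi_{i_l}^s$. Then $\Phi^0=v^\top B_jv$, and
$$\Phi^{s_*}=K\,\mathbb E\,(\pi^{s_*}\circ v)^\top A_jy_{j-1}^{s_*}.$$
Both vectors in this expression are $(q_{s_*},j)$-simple. By (11), (13) and (P2), $|\Phi^{s_*}|\lesssim\rho\mathcal E+\phi_j\lesssim\eta\mathcal E$.

Telescoping the product of the weights along each path gives
$$\Phi^s-\Phi^{s+1}=\sum_{a+b=j}\sum_h\mu_h^s\,\mathbb E\big[g_a^{s+1}(h)\,\hat g_b^s(h)\big].$$
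Here $\hat g_b$ is defined like $g_b$, with color $l$ replaced by $\ell-l$. The two factors use disjoint sets of colors, so the expectation retains exactly the pairs of paths that meet only at $h$.

Since $\hat g_b$ and $g_b$ have the same distribution, Cauchy–Schwarz and (P2) give
$$\mu_h^s\,\Big|\mathbb E\big[g_a^{s+1}(h)\hat g_b^s(h)\big]-\bar g_a^s(h)\bar g_b^s(h)\Big|\le\theta_{b,s}\,\|g_a^{s+1}(h)-\bar g_a^s(h)\|_{L^2}.$$
Sum this over the support of $\mu^s$ and use (15) and (16). The total is $\lesssim\eta\mathcal E$. Summing over $s$ proves (19).

*Step 2:*
$$\mathcal E\le1+11\sum_{a\le t}\|z_a\|^2.\tag{20}$$

Suppose that $\mathcal E>1$, and write $\mathcal E=q_s\theta^2$ with $\theta=\theta_{a,s}$. Then $a\ne0$, because $q_s\theta_{0,s}^2\le1$. If the constant $C$ in Theorem 3 is large enough, (14) rules out both $a>t$ and $s=s_*$. By maximality, $\theta_{a,s+1}\le\theta/4$.

Take $q_s$ vertices given by (P3). By (15), (16) and Markov's inequality, for at least half of them each of
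$$g_a^{s+1}(h),\qquad\bar g_a^s(h),\qquad\bar g_a^{s-1}(h)$$
is within $\theta/2$ of $g_a^s(h)$ in $L^2$. When $s=0$, we use here that $\pi^{-1}=\pi^0$, and we set $\mu^{-1}=0$.

For such a vertex, put $G=\|g_a^s(h)\|_{L^2}\ge\theta$. The three quantities above have $L^2$ norm at least $G/2$. By (P2), $\pi_h^{s+1}G^2\le\theta^2/4$, while (P3) gives $\pi_h^{s-1}G^2\ge\theta^2$. The vertex therefore contributes at least
$$(\mu_h^{s-1}+\mu_h^s)\,G^2/4\ge3\theta^2/16$$
to $\|z_a\|^2$. Hence $\|z_a\|^2\ge3\mathcal E/32$, which proves (20).

*Step 3: Choice of the coefficients.*

Set $c_0=c_1=1$, and $c_j=0$ for odd $j\ge3$. Choose $c_2,c_4,\dots,c_{2t}$ successively large enough that every leading principal minor of $(c_{a+b})_{0\le a,b\le t}$ is positive. Let $c>0$ be the smallest eigenvalue of this Hankel matrix. By (18) and (19),
$$v^\top Mv\ \ge\ 2-\|z_0\|^2+c\sum_{a\le t}\|z_a\|^2-\eta\,\mathcal E\log^{O(1)}\nu .$$
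Take $C$ large enough that $\eta\log^{O(1)}\nu\le\min\{1/2,\ c/11\}$. Then $\|z_0\|\le1$ and (20) give $v^\top Mv\ge1/2$. ∎
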